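\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathcal{V}}
\def\U{\mathcal{U}}
\def\O{\mathcal{O}}
\def\C{\mathcal{C}}
\def\B{\mathcal{B}}
\def\Var{\mathrm{Var}}
\def\gam{\gamma}
\def\sig{\sigma}
\def\eps{\epsilon}
\def\vs{\varsigma}

\title{Local Oscillations in Mendelian Randomization: Normal Inference when
Balanced, Outlying and Directional Pleiotropy Coexist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization (MR) must cope with genetic instruments that are invalid
in different ways. Xu and Li (2024) proved asymptotic normality of one estimator
in three separate scenarios: the plurality rule, balanced pleiotropy, and
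directional pleiotropy that is well separated from zero. We propose MR-Fourier
and prove that it is uniformly asymptotically normal when the three kinds of
pleiotropy occur together. No instrument has to be valid, the variance of the
balanced pleiotropy is unknown, and the directional effects may affect almost
all instruments and have arbitrary means. What is needed in place of their
separation is a known lower bound $\lambda>1$ on a variance ratio. With $p$
instruments, an effective number $p^{(1+1/\lambda)/2}$ of balanced ones is the
threshold for consistent estimation, and our interval has the optimal worst-case
length up to a factor $p^{o(1)}$. If the ratio exceeds two, the method also
returns the oracle debiased inverse-variance weighted estimator in each of the
three original scenarios. The constant two cannot be lowered.
\end{abstract}

\noindent\textbf{Keywords}: Characteristic function; Invalid instruments;
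Mendelian randomization; Uniform inference; Weak instruments.

\section{Introduction}

Mendelian randomization (MR) estimates the effect of an exposure on an outcome by
treating genetic variants as instrumental variables (IVs). The data are usually
summary statistics from two genome-wide association studies (GWAS). A variant is
an invalid IV if it is pleiotropic, that is, if it reaches the outcome by a route
that avoids the exposure.

Several kinds of pleiotropy can be present in one study. A polygenic background
may give every variant a small direct effect of random sign. Some variants may
have very large direct effects. Others may act through a confounder, so that
their direct effects are correlated with their strength. The statistical problem
is to obtain a confidence interval without knowing which variant is of which kind.

\subsection{Model set-up}

We use the two-sample summary-data model of \citet{XL}. For $j=1,\dots,p$, let
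$\gam_j$ and $\gam_{Y,j}$ be the associations of the $j$-th IV with the exposure
and the outcome. They satisfy
\[
\gam_{Y,j}=\beta\gam_j+\pi_j ,
\]
where $\pi_j$ is the pleiotropic effect and the causal effect $\beta$ lies in a
known interval $[-C_\beta,C_\beta]$. We observe estimates $\hat\gam_{D,j}$ of
$\gam_j$ and $\hat\gam_{Y,j}$ of $\gam_{Y,j}$, with known standard errors
$\sig_{D,j}$ and $\sig_{Y,j}$. For a candidate effect $b$, put
\[
r_j(b)=\hat\gam_{Y,j}-b\hat\gam_{D,j},\qquad
\sig_j^2(b)=\sig_{Y,j}^2+b^2\sig_{D,j}^2 .
\]
Dividing all associations and standard errors by one number leaves $\beta$
unchanged, so we choose units in which $\max_j\sig_j^2(C_\beta)=1$.

The pleiotropic effects are independent, with
\begin{equation}\label{model}
\pi_j\sim N(\mu_j,\,v_j-1),\qquad v_j\ge v\ge1 .
\end{equation}
Thus $v_j$ is the pleiotropic variance plus one unit of sampling variance, and
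$v-1$ is the unknown variance of the polygenic background. There are three
unknown sets of IVs. \emph{Balanced} IVs, $j\in\V$, have $\mu_j=0$ and $v_j=v$.
\emph{Outlying} IVs, $j\in\O$, have $v_j=v$ and large $|\mu_j|$.
\emph{Uncertain} IVs, $j\in\U$, have $v_j\ge\lambda v$ for some $\lambda>1$ and
arbitrary $\mu_j$. If $v>1$, then no IV is valid.

\subsection{Existing results on inference with invalid IVs}

One group of results assumes balanced pleiotropy for all IVs. Under this
assumption, \citet{Zhao} and \citet{Ye} prove asymptotic normality with many weak
IVs, the latter for the debiased inverse-variance weighted (dIVW) estimator.
\citet{Zhao} also formulate a model with a balanced background and a few outliers.

A second group assumes that valid IVs form a plurality \citep{Hartwig,TSHT}.
\citet{Guo} gives intervals that remain valid when some IVs are only slightly
invalid, under finite-sample majority or plurality rules. Recently,
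\citet{Burman} proved a central limit theorem for a smoothed mode. It is
pointwise, for a fixed number of IVs and a fixed gap between valid and invalid
ones. Mixture methods \citep{Qi,Morrison} allow correlated pleiotropy through
parametric models for the effects.

The closest work is \citet{XL}, to whom we owe the principle that the sharpest
peak of the ratio estimates marks the causal effect. Their Theorems 1--3 show that
their estimator, MR-Local, is asymptotically normal in three cases of
(\ref{model}):
\begin{itemize}
\item[(i)] $v=1$, $\U=\emptyset$, and the plurality rule holds;
\item[(ii)] all IVs are balanced and $v-1$ is bounded away from zero;
\item[(iii)] $v=1$, $\O=\emptyset$, the uncertain IVs share a variance $v_j>2$,
and each of them has $|\mu_j|$ at least of order $\sqrt{v_j\log p}$.
\end{itemize}
These theorems do not cover a mixture of the cases. The separation in (iii) also
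excludes correlated pleiotropy $\mu_j=c\gam_j$ as soon as some uncertain IVs are
weak, as they are in setting (e) of their first simulation.

A related literature estimates the null distribution in multiple testing from
high frequencies of the empirical characteristic function \citep{JC,CJ,KG}.
With a constant fraction of arbitrary mean shifts and no variance gap, the optimal
rate is logarithmic \citep{KG}. In that model, adaptive confidence intervals have
a slower than parametric rate even on clean data \citep{WCG}. Fourier methods have
also been used to find the smallest variance in a mixture \citep{CLS} and in
errors-in-variables regression \citep{NBP}.

\subsection{Rationale and our findings}

Without separation, uncertain IVs cannot be told from balanced ones individually.
Their bias can still be removed. Consider a score built from
$\sin\{t\,r_j(\beta)\}$ multiplied by a window around zero. A balanced IV has mean
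zero by symmetry. An outlying IV falls outside the window. The mean of an
uncertain IV is damped by about $e^{-\lambda vt^2/2}$, whatever $\mu_j$ is, while
the information in a balanced IV is damped only by $e^{-vt^2/2}$. At a suitable
frequency $t$, the total bias is below the noise and the signal is above it. The
main work is to find that frequency, and the right root of the score, when $v$,
the three sets and the IV strengths are unknown.

Theorem \ref{thm1} shows that the resulting estimator is uniformly asymptotically
normal when all three sets are present. Theorem \ref{thm2} shows that, for a
variance ratio above two, a final step recovers the oracle dIVW estimator in cases
(i)--(iii) and keeps the uniform guarantee. Theorems \ref{thm3} and \ref{thm4}
show that the worst-case exponents in Theorem \ref{thm1} and the constant two are
sharp. For example, in case (iii) with average IV strength bounded below, the
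separation assumption can be deleted once $|\V|\ge p^{3/4+\eps}$. Some of our
regularity conditions are stronger than those of \citet{XL}; Remark \ref{rem-comp}
lists them.

\subsection{Notations and organization}

Let $L=\log p$ and $\Lambda=\exp(L^{2/3})$. Then $\Lambda=p^{o(1)}$, and $\Lambda$
exceeds every power of $L$ for large $p$. We write $a\lesssim b$ if
$a\le\Lambda^{o(1)}b$, and $a\asymp b$ if $a/b$ is bounded above and below by
positive constants. The constants $A\ge1$, $\eps\in(0,1/2)$, $c_0\in(0,1)$,
$\lambda>1$ and $C_\beta>0$ are fixed. Generic constants $c,C$ and the $o(1)$ terms
depend only on fixed constants. All other quantities may vary with $p$. The
standard normal density is $\phi$, and $\mathrm{He}_n$ is the Hermite polynomial
with $\E\,\mathrm{He}_n(y+Z_0)=y^n$ for $Z_0\sim N(0,1)$.

Section \ref{sec2} describes the method, Section \ref{sec3} states its
guarantees, and Section \ref{sec4} discusses what remains open. All proofs are in
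the supplement at the end.

\section{Local-oscillation based method for MR}\label{sec2}

Choose a window parameter $H\in[1,L]$. Let $c_H=\sqrt{1+1/H}$,
$M=\lceil2L^{1/3}\rceil$, $g(x)=e^{-x^2/(2H)}$, and
\[
f_t(x)=g(x)\cos(tc_Hx),\quad \psi_t(x)=g(x)\sin(tc_Hx),\quad
q(x)=g(x)\mathrm{He}_{2M}(c_Hx).
\]
These functions have explicit Gaussian means. Define
\[
w(m,a)=\sqrt{\frac{H}{H+a}}\,e^{-m^2/\{2(H+a)\}},\quad
\rho(a)=\frac{(H+1)a}{H+a},\quad \nu(m,a)=\frac{\sqrt{H(H+1)}\,m}{H+a}.
\]
For $Z\sim N(m,a)$, completing the square gives
$\E\{g(Z)\varphi(c_HZ)\}=w\,\E\varphi(\nu+\sqrt\rho Z_0)$. Hence
\begin{equation}\label{tilt}
\begin{gathered}
\E f_t(Z)=we^{-t^2\rho/2}\cos(t\nu),\qquad
\E\psi_t(Z)=we^{-t^2\rho/2}\sin(t\nu),\\
\E q(Z)=w\,\E(\nu+\sqrt{\rho-1}\,Z_0)^{2M}\quad\text{if }a\ge1 .
\end{gathered}
\end{equation}
The function $\rho$ is increasing and $\rho(1)=1$. The exponent in our results is
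\[
\theta=\frac1{\rho(\lambda)}=\frac1\lambda+\frac{1-1/\lambda}{H+1}<1 .
\]

\subsection{Proposed algorithm}

Assign each IV to one of two sets $I_1,I_2$ by an independent fair coin. For
$|b|\le C_\beta$ and a candidate variance $u\ge1$, let
\[
\widehat S_f(b,u)=2\sum_{j\in I_1}\int
f\Big(\frac{r_j(b)+x\{1-\sig_j^2(b)\}^{1/2}}{\sqrt u}\Big)\phi(x)\,dx .
\]
The integral raises the sampling variance of every residual to one. Write
$\widehat F_t=\widehat S_{f_t}$, $\widehat N=\widehat S_g=\widehat F_0$ and
$\widehat Q=\widehat S_q$.

The first step estimates $v$ from the rate at which a peak decays with frequency.
Let $t_0^2=\theta L$, $t_1^2=t_0^2+2$ and
$\widehat P_t(u)=\max_b\widehat F_t(b,u)$. Let $\hat v$ be the smallest $u\ge1$
that passes at least one of the tests
\begin{align}
&\widehat N(b,u)\ge\Lambda^4\ \text{ and }\
\widehat F_{\sqrt2}(b,u)\ge(1-\Lambda^{-1})e^{-1}\widehat N(b,u)
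\quad\text{for some }b,\label{T1}\\
&\widehat P_{t_0}(u)\ge\Lambda^2\sqrt p\ \text{ and }\
\widehat P_{t_1}(u)\ge(1-\Lambda^{-1})e^{-1}\widehat P_{t_0}(u).\label{T2}
\end{align}
From now on, an omitted argument $u$ means $u=\hat v$.

The second step finds a pilot estimate and a frequency. Put
\[
\hat e(b)=\Lambda\{1+\widehat N(b)\}^{1/2},\quad
\widehat K(b)=|\widehat Q(b)|+\hat e(b),\quad
\widehat B_t(b)=\widehat K(b)e^{-t^2/(2\theta)}+\hat e(b).
\]
We will see that $\widehat K(b)$ bounds the weighted number of uncertain IVs in
the window at $b$. The candidates whose peak is not clearly beaten form the set
\[
\widehat\B=\big\{b:\widehat F_t(b)+\widehat B_t(b)\ge
\widehat F_t(b')-\widehat B_t(b')
\text{ for all }|b'|\le C_\beta,\ t\in[0,L]\big\}.
\]
Let $\hat b$ minimize $\widehat K$ over $\widehat\B$, and set
\begin{equation}\label{freq}
\widehat R=\begin{cases}
\widehat K(\hat b)/\widehat N(\hat b)^{1/2}
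&\text{if }\widehat K(\hat b)\le\widehat N(\hat b)/2,\\
\sqrt p&\text{otherwise,}\end{cases}
\qquad \hat t=\{2\theta\log(\Lambda\widehat R)\}^{1/2}.
\end{equation}

The third step solves an estimating equation on $I_2$. With $\psi=\psi_{\hat t}$,
$\vs_j^2=\sig_j^2(\hat b)+\hat v-1$ and $z_j(b)=r_j(b)/\vs_j$, define
\begin{equation}\label{score}
\Psi_j(b)=\hat\gam_{D,j}\psi(z_j(b))+\frac{b\sig_{D,j}^2}{\vs_j}\psi'(z_j(b)),
\qquad\Psi=\sum_{j\in I_2}\Psi_j .
\end{equation}
Let $\hat\beta_F$ be the real zero of $\Psi$ nearest to $\hat b$, and
$\hat\sig_F^2=\sum_{j\in I_2}\Psi_j(\hat\beta_F)^2/\Psi'(\hat\beta_F)^2$.

The last step is used when the variance ratio is assumed to exceed two. It checks
whether a linear estimator is safe. Let
$\hat\tau^2=2\log\max\{1,e^{\hat t^2/2}\widehat F_{\hat t}(\hat b)\}$ and
\[
\widehat\C=\{j\le p:|z_j(\hat b)|\le\hat\tau+1\},\qquad
\hat n=\#\{j\le p:\hat\tau+1<|z_j(\hat b)|\le\hat\tau+4\}.
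\]
Put $\Xi_j(b)=\sig_{Y,j}^{-2}\{\hat\gam_{D,j}r_j(b)+b\sig_{D,j}^2\}$. For a set
$\C$, the dIVW estimator $\hat\beta_\C$ is the zero of $\sum_{j\in\C}\Xi_j$, and
$\hat\sig_\C^2=\sum_{j\in\C}\Xi_j(\hat\beta_\C)^2/(\sum_{j\in\C}\Xi_j')^2$.
We use dIVW on $\widehat\C$ if $\hat n$ is small. We call the whole procedure
MR-Fourier.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{Algorithm 1. MR-Fourier.}

\textbf{Input:} the summary statistics, $C_\beta$, $\lambda$ and $H$.

\underline{Step 1.} Split the IVs and compute $\hat v$ from (\ref{T1}) and (\ref{T2}).

\underline{Step 2.} Compute $\hat b$ and the frequency $\hat t$ in (\ref{freq}).

\underline{Step 3.} Compute $(\hat\beta_F,\hat\sig_F)$ from (\ref{score}).

\underline{Step 4.} Draw an independent $\Upsilon$, uniform on $(0,1)$. If
$1+\hat n\le\Lambda^\Upsilon$, set
$(\hat\beta,\hat\sig)=(\hat\beta_{\widehat\C},\hat\sig_{\widehat\C})$.
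Otherwise set $(\hat\beta,\hat\sig)=(\hat\beta_F,\hat\sig_F)$.}}
\medskip

Ties are broken by taking the smallest value. If a required quantity does not
exist, the output is arbitrary; this has vanishing probability under our conditions.

\begin{remark}
Several ingredients are borrowed. Using high frequencies to suppress non-null
components is the idea of \citet{JC}. Scanning candidates with Fourier inequalities
resembles the certificates of \citet{WCG}. The second term of (\ref{score}) is a
measurement-error correction in the spirit of \citet{Stef}. The use of Hermite
polynomials as unbiased estimators of powers is classical. Step 4 combines the
cluster of \citet{XL} with the estimator of \citet{Ye}.
\end{remark}

\section{Theoretical justifications for Algorithm 1}\label{sec3}

The limits in Theorems \ref{thm1} and \ref{thm2} hold as $p\to\infty$ along every
sequence of parameters that satisfies the conditions. They are therefore uniform
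over these parameters.

\begin{condition}[Nearly Gaussian noises]\label{c1}
We have $|\beta|\le C_\beta$, $\sig_{D,j},\sig_{Y,j}\in[A^{-1},A]$, and
\[
\hat\gam_{D,j}=\gam_j+\sig_{D,j}\xi_j+rem_{D,j},\qquad
\hat\gam_{Y,j}=\beta\gam_j+\pi_j+\sig_{Y,j}\zeta_j+rem_{Y,j},
\]
where $\xi_j,\zeta_j\sim N(0,1)$ and $\pi_j$ are independent, and
$|rem_{D,j}|,|rem_{Y,j}|\le p^{-1/2-\eps}$. The vectors
$(\xi_j,\zeta_j,\pi_j,rem_{D,j},rem_{Y,j})$ are independent across $j$.
\end{condition}

The remainders may depend on the Gaussian variables, so they can absorb
non-normality. For independent centered $X_i$ with $\sum_i\E X_i^2=1$ and any
$r\ge1$, \citet{Bobkov} bounds the $r$-Wasserstein distance between $\sum_iX_i$
and $N(0,1)$ by $c_r(\sum_i\E|X_i|^{r+2})^{1/r}$. Take $r$ large. Then errors that
are averages of at least $p^{1+4\eps}$ independent, uniformly sub-Gaussian terms
with variances bounded below satisfy Condition \ref{c1}, after a change on an event
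of vanishing probability.

\subsection{Conclusions when the three kinds of pleiotropy coexist}

Let $m_j(b)=\mu_j+(\beta-b)\gam_j$ and
$\C(b)=\{j:|m_j(b)|\le3\sqrt{(H+1)vL}\}$.

\begin{condition}[Three kinds of IVs]\label{c2}
Model (\ref{model}) holds with $v\le p^A$, and $\{1,\dots,p\}$ is the disjoint
union of $\V$, $\U$ and $\O$, where
\begin{itemize}
\item[(a)] $\mu_j=0$ and $v_j=v$ for $j\in\V$;
\item[(b)] $v_j\ge\lambda v$ for $j\in\U$;
\item[(c)] $v_j=v$ for $j\in\O$, and
$|\O\cap\C(b)|\le c_0|\V\setminus\C(b)|$ for all $|b|\le C_\beta$.
\end{itemize}
\end{condition}

Part (c) is a plurality rule in which uncertain IVs have no vote: moving from
$\beta$ to $b$ gains fewer outlying IVs than it loses balanced ones. At $b=\beta$
it says that outlying IVs are separated from zero. Nothing is assumed about the
means of uncertain IVs.

Define the average strength and the effective number of balanced IVs, and the
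weighted number of uncertain IVs near the truth, by
\[
\kappa=\frac1{|\V|}\sum_{j\in\V}\gam_j^2,\qquad
s=\frac{|\V|\kappa}{v+\kappa},\qquad
k=\sum_{j\in\U}w\Big(\frac{\mu_j}{\sqrt v},\frac{v_j}v\Big)\le|\U| .
\]
Call the overlap \emph{light} if $k\le p^{-\eps}|\V|$ and \emph{heavy} otherwise. Put
\[
\Delta=\begin{cases}
\sqrt{|\V|}\,\big(1+k/\sqrt{|\V|}\big)^\theta&\text{for light overlap},\\
p^{(1+\theta)/2}&\text{for heavy overlap}.\end{cases}
\]

\begin{condition}[IV strength]\label{c3}
We have $\kappa\le p^A$, $\max_{j\le p}\gam_j^2\le L^A(1+\kappa)$ and
$s\ge p^\eps\Delta$.
\end{condition}

No individual IV has to be strong. For large $p$ we have
$\sqrt{|\V|}\le\Delta\le p^{(1+\theta)/2}$, so $s\ge p^{(1+\theta)/2+\eps}$ suffices
for every choice of the means in $\U$. If $v$ is bounded and $k\le\sqrt{|\V|}$, the
last requirement is, up to the factor $p^\eps$, the condition
$\kappa\sqrt{|\V|}\to\infty$ that \citet{Ye} need when $\V$ is known.

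\begin{theorem}[Asymptotic normality under mixed pleiotropy]\label{thm1}
Assume Conditions \ref{c1}--\ref{c3}. Then
\[
\frac{\hat\beta_F-\beta}{\hat\sig_F}\xrightarrow{D}N(0,1),
\]
and with probability tending to one,
\begin{equation}\label{rate}
\hat\sig_F\le\Lambda^5\,\frac{\Delta\sqrt{v(1+\kappa)}}{|\V|\kappa}.
\end{equation}
\end{theorem}

Hence the Wald interval has asymptotically exact coverage. The algorithm is not
told $v$, $\kappa$, $k$, or the type of overlap. If $k\le\sqrt{|\V|}$, the bound
(\ref{rate}) is within $p^{o(1)}$ of the standard error of the oracle estimator
$\hat\beta_\V$. If $|\V|\asymp p$, $\kappa\asymp v\asymp1$ and $H\to\infty$, it is at
most $p^{-(1-1/\lambda)/2+o(1)}$ for all means in $\U$.

\begin{remark}
Suppose $s\ge p^{(1+\theta)/2+\eps}$. By uniformity, we may condition on
$(\mu_j)_{j\in\U}$, so these means can be random and arbitrarily dependent on one
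another and on the strengths. Thus the effect of an uncertain IV can have any law
with an independent $N(0,\lambda v-1)$ component.
\end{remark}

\subsection{Recovering the oracle estimator}

\begin{theorem}[Uniform normality with the oracle property]\label{thm2}
Assume Conditions \ref{c1}--\ref{c3} and $v_j\ge(2+\eps)v$ for $j\in\U$.
\begin{itemize}
\item[(a)] Both conclusions of Theorem \ref{thm1} hold for $(\hat\beta,\hat\sig)$.
\item[(b)] If also $|\mu_j|\ge2\sqrt{2v_jL}$ for all $j\in\U$, then with
probability tending to one, $\widehat\C=\V$ and
$(\hat\beta,\hat\sig)=(\hat\beta_\V,\hat\sig_\V)$.
\end{itemize}
\end{theorem}

The reason is that IVs with variance ratio above two cannot hide in the cluster.
If there are enough of them to bias dIVW, many are also seen just outside it.

\begin{remark}\label{rem-comp}
Take $H=1$ and $\lambda=2$, and let the bandwidth $\tau_0$ of \citet{XL} be at least
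$3A\sqrt L$. Then each of their three pleiotropy assumptions implies Condition
\ref{c2} and the assumptions on $\U$ in Theorem \ref{thm2}(b), for small $\eps$ and
with $k\le1$. Here we read their plurality inequality as applying to those $b$ whose
cluster contains an invalid IV. Some such reading is needed, because the cluster
contains $\V$ for all $b$ close to $\beta$. So one algorithm gives the selection and
normality conclusions of their three theorems, and it needs no lower bound on $v-1$
in case (ii).

Our regularity conditions are stronger in four respects. The standard errors must
be comparable. Non-Gaussian errors require sample sizes above $p$, where they allow
powers of $\log p$. The largest $\gam_j^2$ must be within a power of $\log p$ of
$1+\kappa$. Finally, our lower bound on the strength has the margin $p^\eps$, and it
grows like $v$ where theirs grows like $\sqrt v$.
\end{remark}

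\subsection{Further results on sharpness}

In this subsection the standard errors $\sig_D,\sig_Y$ are fixed and common to all
IVs, the remainders vanish, $v$ is fixed and known, and $A$ is large. Let
$m\le p/2$ and $\kappa_0>0$ satisfy $s_0:=m\kappa_0/(1+\kappa_0)\ge p^\eps$. Let
$\mathcal P_\lambda$ be the set of parameters satisfying Conditions \ref{c1} and
\ref{c2} with
\[
\O=\emptyset,\quad m/2\le|\V|\le2m,\quad \kappa_0/2\le\kappa\le2\kappa_0,\quad
\max_j\gam_j^2\le L^4(1+\kappa).
\]

\begin{theorem}[Sharpness of the exponents]\label{thm3}
Let $p_\lambda=p^{(1+1/\lambda)/2}$. Suppose that either
\begin{itemize}
\item[(a)] $s_0\ge p_\lambda$ and
$\delta=\Lambda^{-1}p_\lambda\sqrt{1+\kappa_0}/(m\kappa_0)$, or
\item[(b)] $s_0\le p^{-\eps}p_\lambda$ and $\delta$ is a small enough positive constant.
\end{itemize}
Then every estimator $\tilde\beta$ satisfies
$\sup_{\mathcal P_\lambda}\P(|\tilde\beta-\beta|\ge\delta/2)\ge1/2-o(1)$.
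Moreover, fix $\lambda'>\lambda$. An interval with coverage at least $1-\alpha-o(1)$
uniformly over $\mathcal P_\lambda$ has length at least $\delta$, with probability at
least $1-2\alpha-o(1)$, at some parameter in $\mathcal P_{\lambda'}$.
\end{theorem}

When $\O=\emptyset$ we may take $H=L$, and then $p^{(1+\theta)/2}\asymp p_\lambda$.
Part (a) matches (\ref{rate}) up to $p^{o(1)}$. Part (b) shows that below the
exponent in Condition \ref{c3} for heavy overlap, no estimator is uniformly
consistent. The last assertion shows that valid intervals cannot adapt to $\lambda$.

\begin{theorem}[Sharpness of the constant two]\label{thm4}
Let $1<\lambda<2$. No procedure $(\tilde\beta,\tilde\sig)$ has both of the following
properties: $(\tilde\beta-\beta)/\tilde\sig\xrightarrow{D}N(0,1)$ along all sequences
satisfying Conditions \ref{c1}--\ref{c3}; and
$\P\{(\tilde\beta,\tilde\sig)=(\hat\beta_\V,\hat\sig_\V)\}\to1$ along those in which
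all IVs are balanced.
\end{theorem}

The same variance ratio marks a transition in the detection of heteroscedastic
Gaussian mixtures \citep{CJJ}.

\section{Discussion}\label{sec4}

A variance gap can replace both the separation of directional effects and the
existence of valid IVs. It gives normal inference at a polynomial rate, and a ratio
above two makes this compatible with the oracle dIVW estimator when the IVs are
separated.

The results are asymptotic. The slack $\Lambda$ was chosen to simplify the proofs
and is too large for direct use at realistic $p$. We report no numerical study, and
finite-sample calibration remains to be done. Theorem \ref{thm3} concerns the worst
case, and we do not claim that (\ref{rate}) is optimal for intermediate $k$.
Correlated IVs and a non-Gaussian background are also left open.

\appendix
\section*{Supplement: proofs}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

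Throughout, $p$ is large. In Sections S1--S3, let
$(p_*,R_*)=(|\V|,1+k/\sqrt{|\V|})$ for light overlap and $(p_*,R_*)=(p,\sqrt p)$ for
heavy overlap. Then
\begin{equation}\label{basic}
\Delta=\sqrt{p_*}R_*^\theta,\quad |\V|+k\le2p_*,\quad
k+\sqrt{|\V|}\le2\sqrt{p_*}R_*,\quad |\V|\ge s\ge p^\eps\sqrt{|\V|}.
\end{equation}
For $f\in\{f_t,\psi_t,q\}$, $0\le t\le L$ and $0\le i\le3$, we have
$|f^{(i)}(y)|\le g(y)\{C(L+|y|)\}^{2M+3}$. Since $L^{CM}=\Lambda^{o(1)}$ and $H\le L$,
treating $|x|\le L^2$ and $|x|>L^2$ separately gives
\begin{equation}\label{env}
\sup_{|y-x|\le L^{-2}}|f^{(i)}(y)|\lesssim g(x)+p^{-4}.
\end{equation}

\subsection{Analysis of Steps 1 and 2}

Without remainders, $\widehat S_f(b,u)$ has mean $S_f(b,u)=\sum_{j\le p}\E f(Z_j)$,
where $Z_j\sim N(m_j(b)/\sqrt u,v_j/u)$. Define $F_t$, $N$ and $Q$ accordingly, and let
\[
K(b,u)=\sum_{j\in\U}\E g(Z_j),\qquad
\ell(b)=\sum_{j\in\V}\Big[1-e^{-m_j(b)^2/\{2(H+1)v\}}\Big].
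\]
Since $g(x/\sqrt u)$ increases with $u$, we have $K(\beta,u)\le k$ for $u\le v$.

\begin{lemma}\label{l1}
Let $1\le u\le v$, $a=v/u$, $w_0=w(0,a)$ and $d_t=e^{-t^2\rho(a)/2}$. For
$|b|\le C_\beta$ and $t\ge0$:
\begin{itemize}
\item[(i)] $|F_t(b,u)|\le d_tN(b,u)$;
\item[(ii)] $F_t(b,u)\le w_0d_t\{|\V|-(1-c_0)\ell(b)\}+K(b,u)e^{-t^2/(2\theta)}+1$;
\item[(iii)] $\big|F_t(\beta,u)-w_0d_t|\V|\big|\le K(\beta,u)e^{-t^2/(2\theta)}+1$;
\item[(iv)] $Q(b,u)\ge K(b,u)$, and if $a\le1+C/\Lambda$ then $Q(\beta,u)\lesssim1+k$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from (\ref{tilt}) and $v_j\ge v$. By (\ref{tilt}) and
$v_j/u\ge\lambda$, the set $\U$ contributes at most $Ke^{-t^2/(2\theta)}$ to $|F_t|$.
A term with $j\in\V\cup\O$ is at most $w_0d_te_j$ in absolute value, where
$e_j=\exp[-m_j(b)^2/\{2(H+1)v\}]$. Outside $\C(b)$ we have $e_j\le p^{-4}$. So
Condition \ref{c2}(c) gives
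\[
\sum_{j\in\O}e_j\le c_0|\V\setminus\C(b)|+p^{-3}\le c_0\ell(b)+2p^{-3}.
\]
As $\sum_{j\in\V}e_j=|\V|-\ell(b)$, this proves (ii). At $b=\beta$, each term in $\V$
equals $w_0d_t$ and $\ell(\beta)=0$, which proves (iii).

Every term of $Q$ is nonnegative by (\ref{tilt}). For $j\in\U$ we have
$\rho-1\ge(\lambda-1)/(\lambda+1)$, and so
$\E(\nu+\sqrt{\rho-1}Z_0)^{2M}\ge(\rho-1)^M(2M-1)!!\ge1$. Hence $Q\ge K$. Now let
$b=\beta$ and $a\le1+C/\Lambda$. Since $\rho(a)\le a$, a term in $\V$ is at most
$(2CM/\Lambda)^M\lesssim p^{-2}$. By (\ref{env}), the other terms sum to
$\lesssim K(\beta,u)+\sum_\O e_j+1\le k+2$.
\end{proof}

\begin{lemma}\label{l2}
With probability tending to one, uniformly over $|b|\le C_\beta$, $1\le u\le p^A$,
$0\le t\le L$ and $f\in\{f_t,q\}$,
\[
|\widehat S_f(b,u)-S_f(b,u)|\lesssim\{1+N(b,u)\}^{1/2},\qquad
1+N\lesssim1+\widehat N\lesssim1+N .
\]
\end{lemma}

\begin{proof}
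First omit the remainders. With the coin tosses included, $\widehat S_f$ is a sum of
$p$ independent terms. By (\ref{env}), Jensen's inequality and $g^2\le g$, the terms
are $\lesssim1$ and their second moments sum to $\lesssim1+N$. Bernstein's inequality
gives the first bound at a fixed point, with failure probability at most $2e^{-L^2}$.
On the event $\max_j|\xi_j|\le L$, the functions $\widehat S_f$, $S_f$ and $N$ are
$1/2$-H\"older in $(b,u,t)$ with constant $p^C$. A net with polynomially many points
therefore makes the bound uniform.

For $f=g$, the bound reads $|\widehat N-N|\le B\sqrt{1+N}$ with
$B=\Lambda^{o(1)}$. The second assertion follows by treating $1+N\ge4B^2$ and
$1+N<4B^2$ separately. Finally, by (\ref{env}) and $N\le p$, restoring the
remainders changes $\widehat S_f$ by $\lesssim p^{-1/2}(1+N)\lesssim\sqrt{1+N}$.
So both assertions persist.
\end{proof}

\begin{lemma}\label{l3}
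Let $\eta=p^{-\eps/3}\sqrt{v/(v+\kappa)}$. On the event of Lemma \ref{l2}:
\begin{itemize}
\item[(i)] $1\le v/\hat v\le1+7/\Lambda$;
\item[(ii)] $|\hat b-\beta|\le\eta$ and
$1+K(\hat b)\le\widehat K(\hat b)\lesssim\Lambda(k+\sqrt{|\V|})$;
\item[(iii)] $1\le\widehat R\le\min(\sqrt p,\Lambda^2R_*)$ and
$\widehat R\ge c\min\{\sqrt p,\widehat K(\hat b)/\sqrt{|\V|}\}$;
\item[(iv)] $e^{\hat t^2/2}\widehat F_{\hat t}(\hat b)\asymp|\V|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $u\le v$ and $t\in\{t_0,t_1\}$ we have $Ke^{-t^2/(2\theta)}\le\sqrt p$. So
Lemmas \ref{l1} and \ref{l2} give
\begin{equation}\label{peak}
\big|\widehat P_t(u)-w_0d_t|\V|\big|\lesssim\sqrt p .
\end{equation}
Suppose that $u\le v$ passes a test. Use Lemma \ref{l1}(i) for (\ref{T1}) and use
(\ref{peak}) for (\ref{T2}). In both cases the relative errors are
$\lesssim\Lambda^{-2}$, so $e^{-\rho(a)}\ge e^{-1}(1-2/\Lambda)$. Since
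$\rho(a)-1\ge(a-1)/(a+1)$, it follows that $a\le1+7/\Lambda$.

It remains to show that $u=v$ passes; here $w_0\ge2^{-1/2}$. For light overlap,
Lemma \ref{l1}(iii) and (\ref{basic}) show that $\widehat F_t(\beta,v)$ equals
$w_0e^{-t^2/2}|\V|$ up to a relative error $\lesssim p^{-\eps}$ for
$t\in\{0,\sqrt2\}$. So (\ref{T1}) holds. For heavy overlap,
$|\V|e^{-t_0^2/2}\ge p^{1/2+\eps}$, and (\ref{peak}) gives (\ref{T2}). The set of
passing values is closed, so its minimum exists.

(ii) Take $u=\hat v$, so that $w_0\asymp1$. The sampling errors in Lemma \ref{l2} are
at most $\hat e(b)/2$, and $\hat e(b)/2\ge1$. Lemma \ref{l1} therefore gives
$\widehat K(b)\ge K(b)+\hat e(b)/2$ and
\begin{equation}\label{sand}
\widehat F_t(b)-\widehat B_t(b)\le w_0d_t\{|\V|-(1-c_0)\ell(b)\},\qquad
\widehat F_t(\beta)+\widehat B_t(\beta)\ge w_0d_t|\V| .
\end{equation}
Hence $\beta\in\widehat\B$, and by Lemma \ref{l1}(iv),
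$\widehat K(\hat b)\le\widehat K(\beta)\lesssim\Lambda(k+\sqrt{|\V|})$. Here we used
$N(b)\le|\V|+K(b)+1$, which is Lemma \ref{l1}(ii) at $t=0$. The same inequality now
gives $\hat e(\beta),\hat e(\hat b)\le\Lambda^2\sqrt{p_*}$.

Since $\hat b\in\widehat\B$, comparison with $b'=\beta$ and (\ref{sand}) yield
\[
(1-c_0)w_0d_t\,\ell(\hat b)\le2\widehat B_t(\hat b)+2\widehat B_t(\beta).
\]
At $t^2=2\theta\log R_*$, the right side is at most $C\Lambda^2\sqrt{p_*}$ by
(\ref{basic}), and $d_t\asymp R_*^{-\theta}$ by (i). Thus
$\ell(\hat b)\le\Lambda^3\Delta\le\Lambda^3p^{-\eps}s$.

For a lower bound on $\ell$, use $1-e^{-y}\ge\min(1,y)/2$ and
$\min(1,xy)\ge x\min(1,y)$, with $x=\gam_j^2/\{L^A(v+\kappa)\}\le1$. This gives
\[
s\min\{1,(b-\beta)^2(v+\kappa)/v\}\lesssim\ell(b).
\]
The two bounds imply $|\hat b-\beta|\le\eta$.

(iii) In the first case of (\ref{freq}),
$\widehat N(\hat b)\le|\V|+1+\widehat K(\hat b)$ implies
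$\widehat N(\hat b)\le2(|\V|+1)$. This gives the second assertion. Also
$\Lambda\le\widehat R\le\widehat N(\hat b)^{1/2}/2\le\sqrt p$ in that case. It remains
to prove $\widehat R\le\Lambda^2R_*$ for light overlap. By (ii),
$\widehat K(\hat b)=o(|\V|)$ and $|m_j(\hat b)|\le\sqrt v/\Lambda$ for $j\in\V$. So
$\widehat N(\hat b)\ge c|\V|$, the first case applies, and
$\widehat R\lesssim\Lambda R_*$.

(iv) The proof of (iii) also shows $K(\hat b)/\widehat R\le C\sqrt{p_*}$. By
(\ref{tilt}), (i), (ii) and $\hat t^2\le2L$, the set $\V$ contributes
$(1+o(1))w_0e^{-\hat t^2/2}|\V|$ to $F_{\hat t}(\hat b)$. The set $\U$ contributes at
most $K(\hat b)/(\Lambda\widehat R)$ in absolute value, the set $\O$ at most one, and
the sampling error is at most $\Lambda^2\sqrt{p_*}$. After multiplication by
$e^{\hat t^2/2}=(\Lambda\widehat R)^\theta$, these three terms are
$O(\Lambda^5\Delta)=o(|\V|)$.
\end{proof}

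\subsection{Proof of Theorem \ref{thm1}}

We have $\max_j\gam_j^2/(|\V|\kappa)\le L^A/s\to0$. By Chebyshev's inequality, with
probability tending to one,
\[
|\V\cap I_2|\ge|\V|/3,\qquad\sum_{j\in\V\cap I_2}\gam_j^2\ge|\V|\kappa/3 .
\]
Condition on the split and on the data in $I_1$, in this event and that of Lemma
\ref{l2}. All bounds below are uniform over the conditioning, and all sums are
restricted to $I_2$. We omit the remainders until Part 4.

Let $J=[\beta-3\eta,\beta+3\eta]$, $\Gamma=\sqrt{(1+\kappa)/v}$,
$d=e^{-\hat t^2/2}=(\Lambda\widehat R)^{-\theta}$ and $z_j=z_j(\beta)$. Then
$\eta\Gamma\le p^{-\eps/3}$, $\hat t\to\infty$, $\hat t^2\le2L$ and
$A^{-2}\hat v\le\vs_j^2\le\hat v$. For $b\in J$, the variable $z_j(b)$ is normal with
mean $m_j(b)/\vs_j$ and variance $a_j(b)=\{\sig_j^2(b)+v_j-1\}/\vs_j^2$. We have
\begin{equation}\label{aj}
a_j(b)=1+O(\Lambda^{-1})\ \text{ on }\V\cup\O,\qquad
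a_j(b)\ge\lambda-O(\Lambda^{-1})\ \text{ on }\U .
\end{equation}
The second bound uses $(x+v_j-1)/(x+\hat v-1)\ge v_j/\hat v$ for $0<x\le1$.

\medskip\noindent\emph{Part 1: variance.} Define
\begin{gather*}
\Sigma^2=\sum\Var\,\Psi_j(\beta),\qquad G=\sum(1+\gam_j^2)\E g^2(z_j),\\
T_j=(1+|\gam_j|)\{g(z_j)+p^{-4}+|\xi_j|^3\mathbf 1(|\xi_j|>L)\}.
\end{gather*}
The IVs in $\V$ give $G\ge c|\V|(1+\kappa)$. Note that
$z_j'(b)=-\hat\gam_{D,j}/\vs_j$, and that $|z_j(b)-z_j|=o(L^{-2})$ on $J$ when
$|\xi_j|\le L$. So (\ref{env}) yields, for $i=0,1,2$,
\begin{equation}\label{T}
\sup_{b\in J}|\Psi_j^{(i)}(b)|\lesssim\Gamma^iT_j,\qquad
\sum\E T_j^2\lesssim G,\qquad\sum\E T_j^4\lesssim(1+\kappa)G .
\end{equation}

We next bound $\Sigma$ from below. Write $\sin^2x=(1-\cos2x)/2$ and apply the
calculation behind (\ref{tilt}) with $H/2$ in place of $H$. As $\hat t\to\infty$ and
$a_j\ge1/2$, this gives $\E\psi^2(z_j)=(1/2+o(1))\E g^2(z_j)$. Also
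$|\E\psi(z_j)|=o(1)\E g(z_j)$. Hence $\Var\,\psi(z_j)\ge\E g^2(z_j)/4$.

The conditional variance of $\hat\gam_{D,j}$ given $z_j$ is at least
$\sig_{D,j}^2\sig_{Y,j}^2/\sig_j^2(\beta)\ge A^{-4}$. So
$\Var\,\Psi_j(\beta)\ge A^{-4}\E\psi^2(z_j)\ge c\,\E g^2(z_j)$. By (\ref{env}), the
second moment of $\Psi_j(\beta)-\gam_j\psi(z_j)$ is $\lesssim\E g^2(z_j)+p^{-4}$.
Therefore $\gam_j^2\Var\,\psi(z_j)\lesssim\Var\,\Psi_j(\beta)+p^{-4}$. Summing, and
using (\ref{T}) for the upper bound, we obtain
\begin{equation}\label{var}
G\lesssim\Sigma^2\lesssim G .
\end{equation}

\medskip\noindent\emph{Part 2: bias.} We first show that
\begin{equation}\label{wt}
\sum_{j\in\U}\E g(z_j)\le C\widehat K(\hat b).
\end{equation}
Put $h_j=H\vs_j^2+\sig_j^2(\beta)+v_j-1$ and $\bar h_j=H\hat v+v_j$, so that
$A^{-2}\bar h_j\le h_j\le\bar h_j$. The $j$-th term on the left is
$(H\vs_j^2/h_j)^{1/2}e^{-\mu_j^2/(2h_j)}$. The $j$-th term of $K(\hat b)$ is
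$(H\hat v/\bar h_j)^{1/2}e^{-m_j(\hat b)^2/(2\bar h_j)}$. If $\mu_j^2\ge8Lh_j$, the
former is at most $p^{-4}$. Otherwise, $|m_j(\hat b)-\mu_j|\le\sqrt v/\Lambda$ gives
$m_j(\hat b)^2/\bar h_j\le\mu_j^2/h_j+1$, and the former is at most $C$ times the
latter. This proves (\ref{wt}).

By the Cauchy--Schwarz inequality, (\ref{wt}), (\ref{var}) and Lemma \ref{l3}(iii),
\begin{equation}\label{CS}
\sum_{j\in\U}|\gam_j|\E g(z_j)\lesssim
\min\big\{\sqrt{pG},\ \sqrt{1+\kappa}\,\widehat K(\hat b)\big\}
\lesssim\Sigma\widehat R .
\end{equation}
Gaussian integration by parts in $\xi_j$ gives
\begin{equation}\label{stein}
\E\Psi_j(b)=\gam_j\E\psi(z_j(b)),\quad
\E\Psi_j'(b)=-\frac{\gam_j^2}{\vs_j}\E\psi'(z_j(b))
+\frac{b\gam_j\sig_{D,j}^2}{\vs_j^2}\E\psi''(z_j(b)).
\end{equation}
For $Z\sim N(m,a)$, the mean $\E\psi^{(i)}(Z)$ is the $i$-th derivative in $m$ of the
formula in (\ref{tilt}). It is thus $\lesssim(w+p^{-4})e^{-\hat t^2\rho(a)/2}$ in
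absolute value for $i\le3$. Since $\rho'\le2$, (\ref{aj}) shows that the exponential
is at most $2/(\Lambda\widehat R)$ on $\U$. By (\ref{env}),
$\E g(z_j(b))\lesssim\E g(z_j)+p^{-4}$ on $J$. For $j\in\O$ we have
$\E g(z_j)\le p^{-4}$. With (\ref{CS}), these facts give, for $i=0,1$,
\begin{equation}\label{bias}
\sup_{b\in J}\sum_{j\notin\V}|\E\Psi_j^{(i)}(b)|\lesssim\Gamma^i\Sigma/\Lambda .
\end{equation}
For $j\in\V$, $\E\Psi_j(\beta)=0$ because $\psi$ is odd. Thus
$\sum|\E\Psi_j(\beta)|=o(\Sigma)$. By (\ref{T}) and (\ref{var}),
$\sum\E\Psi_j(\beta)^4/\Sigma^4\lesssim1/|\V|$. Lyapunov's theorem and Chebyshev's
inequality now give
\begin{equation}\label{clt}
\Psi(\beta)/\Sigma\xrightarrow{D}N(0,1),\qquad
\sum\Psi_j(\beta)^2/\Sigma^2\xrightarrow{\P}1 .
\end{equation}

\medskip\noindent\emph{Part 3: slope.} Let
\[
I=\frac{H}{H+1}\,\hat t\,d\sum_{j\in\V}\frac{\gam_j^2}{\vs_j}
\ \ge\ c\,\Lambda^{-3}R_*^{-\theta}\,\frac{|\V|\kappa}{\sqrt v}.
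\]
By (\ref{var}), (\ref{wt}) and Lemma \ref{l3}(ii),
$\Sigma\le\Lambda\sqrt{(1+\kappa)p_*}$. Together with Condition \ref{c3}, this gives
\begin{equation}\label{ratio}
\frac\Sigma I\le C\Lambda^4\frac{\Delta\sqrt{v(1+\kappa)}}{|\V|\kappa}=o(\eta),
\qquad\frac{\Gamma\Sigma}I\le C\Lambda^4p^{-\eps}.
\end{equation}
For $j\in\V$ and $b\in J$, the mean $m$ of $z_j(b)$ satisfies
$|m|\le3\eta|\gam_j|/\vs_j\le1/\Lambda$. Differentiating (\ref{tilt}) gives
$\E\psi'(z_j(b))=(1+o(1))\hat tdH/(H+1)$. It also gives
$|\E\psi''(z_j(b))|\lesssim d|m|$, since this mean vanishes at $m=0$. By
(\ref{stein}), (\ref{bias}) and (\ref{ratio}), $\E\Psi'(b)=-(1+o(1))I$ uniformly on
$J$. Moreover, by (\ref{T}),
\[
\E\sup_J|\Psi'-\E\Psi'|\le\{\Var\,\Psi'(\beta)\}^{1/2}
+\int_J\{\Var\,\Psi''(b)\}^{1/2}db\lesssim\Gamma\Sigma .
\]
Hence
\begin{equation}\label{slope}
\sup_{b\in J}|\Psi'(b)/I+1|\xrightarrow{\P}0 .
\end{equation}

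\medskip\noindent\emph{Part 4: conclusion.} By (\ref{env}) and the mean value theorem,
restoring the remainders changes $\Psi_j^{(i)}(b)$ by
$\lesssim p^{-1/2-\eps}\Gamma^iT_j$ for $i=0,1$ and $b\in J$. We have
$\sum T_j\le(p\sum T_j^2)^{1/2}$ and $\sum T_j^2=O_\P(\Lambda\Sigma^2)$. So (\ref{clt})
and (\ref{slope}) remain true.

By (\ref{clt})--(\ref{slope}), with probability tending to one $\Psi$ has exactly one
zero in $J$, and it equals $\beta+(1+o_\P(1))\Psi(\beta)/I=\beta+o_\P(\eta)$. Every
point outside $J$ is at least $2\eta$ from $\hat b$, so this zero is $\hat\beta_F$.
Finally,
\[
\sum\{\Psi_j(\hat\beta_F)-\Psi_j(\beta)\}^2\lesssim(\eta\Gamma)^2\sum T_j^2,
\]
so the left side is $o_\P(\Sigma^2)$. Thus $\hat\sig_F=(1+o_\P(1))\Sigma/I$. Both
assertions follow from (\ref{clt}) and (\ref{ratio}). \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $\tau=\sqrt{2\log|\V|}$. Let $z_j^*=r_j(\beta)/\{\sig_j^2(\beta)+v-1\}^{1/2}$,
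computed without remainders. It is standard normal on $\V$, and it is normal with
variance at least $2+\eps$ on $\U$. By Lemma \ref{l3} and Gaussian tail bounds, with
probability tending to one,
\begin{equation}\label{good}
\begin{gathered}
\hat\tau=\tau+o(1),\qquad \max_j|\xi_j|\le L,\qquad
|z_j(\hat b)-z_j^*|\le C(1+|z_j^*|)/\Lambda\ \text{ for all }j,\\
\max_{j\in\V}|z_j^*|\le\tau,\qquad\min_{j\in\O}|z_j^*|\ge2\sqrt L>\tau+5 .
\end{gathered}
\end{equation}
Under the assumption of (b), also $\min_{j\in\U}|z_j^*|\ge2\sqrt L$ with probability
tending to one. Then $\widehat\C=\V$ and $\hat n=0$, which proves (b).

For (a), let $n_0=\sum_{j\in\U}\P(\tau+2\le|z_j^*|\le\tau+3)$. On (\ref{good}),
$\hat n$ lies between the numbers of $j\in\U$ with $|z_j^*|$ in $[\tau+2,\tau+3]$ and
in $[\tau,\tau+5]$. On an interval of length five, a normal density with variance at
least one is either below $p^{-3}$ throughout or varies by a factor at most
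$e^{C\sqrt L}$. So the larger count has mean $\lesssim1+n_0$. The smaller count has
mean $n_0$ and variance at most $n_0$. The inequalities of Markov and Chebyshev give
\[
\log(1+\hat n)=\log(1+n_0)+o_\P(\log\Lambda).
\]
Since $\Upsilon$ is uniform, the event in Step 4 differs with vanishing probability
from $E_0=\{1+n_0\le\Lambda^\Upsilon\}$, which is independent of the data and the split.
On $E_0^c$, Theorem \ref{thm1} applies. It therefore suffices to prove both
conclusions for $(\hat\beta_{\widehat\C},\hat\sig_{\widehat\C})$ along sequences with
$n_0\le\Lambda$.

If $Z\sim N(m,a)$, the density of $|Z|$ is proportional to
$e^{-x^2/(2a)}\cosh(xm/a)$, and the second factor is nondecreasing. Hence
\[
\P(|Z|\le\tau+2)\le(\tau+2)e^{(\tau+3)^2/(2a)}\,\P(\tau+2\le|Z|\le\tau+3).
\]
So the expected number of $j\in\U$ with $|z_j^*|\le\tau+2$ is
$\lesssim\Lambda|\V|^{1/(2+\eps)}$. As $|\V|\ge p^{2\eps}$, with probability tending to
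one,
\begin{equation}\label{extra}
\V\subseteq\widehat\C,\qquad|\widehat\C\setminus\V|\le p^{-c}\sqrt{|\V|}.
\end{equation}

For $j\in\V$ and without remainders, $\Xi_j(\beta)$ has mean zero and variance
\[
\sig_{Y,j}^{-4}\big[(\gam_j^2+\sig_{D,j}^2)\{\sig_j^2(\beta)+v-1\}
+\beta^2\sig_{D,j}^4\big]\asymp v(1+\gam_j^2).
\]
Its fourth moment is $O(v^2(1+\gam_j^2)^2)$. Let $\Sigma_0^2\asymp|\V|v(1+\kappa)$ be
the sum of these variances. As in (\ref{clt}),
\[
\sum_\V\Xi_j(\beta)/\Sigma_0\xrightarrow{D}N(0,1),\qquad
\sum_\V\Xi_j(\beta)^2/\Sigma_0^2\xrightarrow{\P}1 .
\]
The sum $-\sum_\V\Xi_j'$ has mean $I_0\asymp|\V|\kappa$ and variance
$O(|\V|(1+\kappa))$. By (\ref{basic}), $\sqrt{|\V|}(1+\kappa)\le Cp^{-\eps}I_0$, so
$-\sum_\V\Xi_j'/I_0\xrightarrow{\P}1$.

On (\ref{good}), every $j\in\widehat\C$ has $|\Xi_j(\beta)|\lesssim\sqrt{v(1+\kappa)}$
and $|\Xi_j'|\lesssim1+\kappa$. The remainders change these two quantities by
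$\lesssim p^{-1/2-\eps}$ times the respective bounds. By (\ref{extra}), the three limits
therefore hold with the remainders and with $\widehat\C$ in place of $\V$. In
particular, $\hat\beta_{\widehat\C}-\beta=O_\P(\Sigma_0/I_0)$. Also
$\sum_{\widehat\C}(\Xi_j')^2\lesssim p^{-2\eps}I_0^2$, so
$\sum_{\widehat\C}\{\Xi_j(\hat\beta_{\widehat\C})-\Xi_j(\beta)\}^2=o_\P(\Sigma_0^2)$.
Thus $\hat\sig_{\widehat\C}=(1+o_\P(1))\Sigma_0/I_0$. Normality follows, and so does
(\ref{rate}) because $\Delta\ge\sqrt{|\V|}$. \qed

\subsection{Proof of Theorem \ref{thm3}}

We construct two priors whose data distributions nearly agree at low frequencies.
This is a standard device in deconvolution \citep{BT}. Let $\beta_0=C_\beta$,
$\beta_1=\beta_0-\delta$, and
\[
\Gamma_0^2=L^2(1+\kappa_0),\quad\varpi=\frac{s_0}{pL^2},\quad
\omega^2=(\lambda-1)v,\quad T^2=\frac L{\lambda v}.
\]
Let $\chi$ be an even function with values in $[0,1]$ and two bounded derivatives,
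uniformly in $p$, that equals one on $[-T,T]$ and zero outside $[-T-1,T+1]$. Let $h$
have Fourier transform $\chi(t)e^{\omega^2t^2/2}$. Fourier inversion and two
integrations by parts give
\begin{equation}\label{hb}
|h(y)|+|h'(y)|\lesssim p^{(1-1/\lambda)/2}/(1+y^2).
\end{equation}
Let $W$ be the density of the sum of independent standard Cauchy and $N(0,L)$
variables. Then $(1+y^2)^{-1}\lesssim W(y)$.

\medskip\noindent\emph{The priors.} Under prior $i\in\{0,1\}$, the effect is $\beta_i$ and
the IVs are independent. With probability $\varpi$, an IV is balanced with
$\gam\sim N(0,\Gamma_0^2)$. With probability $m/p-\varpi$, it is balanced with $\gam=0$.
Otherwise it is uncertain, with $v_j=\lambda v$ and $\gam\sim N(0,\Gamma_0^2)$, and
$y=\beta_i\gam+\mu$ has conditional density
\[
\frac{W(y-\beta_0\gam)+W(y-\beta_1\gam)}2
+\frac{i\,\varpi}{1-m/p}\{h(y-\beta_0\gam)-h(y-\beta_1\gam)\}
\mathbf 1(|\gam|\le L\Gamma_0).
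\]
This function integrates to one. In case (a),
\begin{equation}\label{small}
\delta L\Gamma_0\le1,\qquad
\varpi\delta\Gamma_0\le\Lambda^{-1}p^{-(1-1/\lambda)/2},
\end{equation}
and the bound on $h'$ in (\ref{hb}) shows that it is nonnegative. In case (b),
$\varpi\le p^{-\eps-(1-1/\lambda)/2}$, and the bound on $h$ shows the same.

The sum $\sum_\V\gam_j^2$ has mean $m\kappa_0$ and relative variance at most
$3/(p\varpi)\to0$. Also $|\V|/m\xrightarrow{\P}1$, and $\max_j|\gam_j|\le L\Gamma_0/2$
with probability tending to one. So both priors give $\mathcal P_\lambda$ probability
$1-o(1)$.

\medskip\noindent\emph{The distance.} Let $P_i(x,y)$ be the density of
$(\hat\gam_{D,j},\hat\gam_{Y,j})$ under prior $i$. Let $\phi_X$ be the
$N(0,\Gamma_0^2+\sig_D^2)$ density and $\varrho=\Gamma_0^2/(\Gamma_0^2+\sig_D^2)$.
Consider a balanced IV with $\gam\sim N(0,\Gamma_0^2)$ and effect
$b\in[\beta_1,\beta_0]$. Its data have density $\phi_X(x)n_b(y-b\varrho x)$, where $n_b$
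is the centered normal density with variance
\[
\bar v_b=v-1+\sig_Y^2+\varrho b^2\sig_D^2\ \ge\ v-C(\delta+L^{-2}).
\]
An uncertain IV has additional $N(0,\omega^2)$ noise in $y$, and the convolution of $h$
with this law has Fourier transform $\chi$. Hence $P_1-P_0=D_1+D_2$, where
\[
D_1(x,y)=\varpi\phi_X(x)\{\tilde n_{\beta_1}(y-\beta_1\varrho x)
-\tilde n_{\beta_0}(y-\beta_0\varrho x)\}
\]
and $\tilde n_b$ has Fourier transform $\{1-\chi(t)\}e^{-\bar v_bt^2/2}$. The term $D_2$
comes from $|\gam|>L\Gamma_0$, and
$\|D_2\|_1\le2\|h\|_1\P(|Z_0|>L)=o(1/p)$. As in (\ref{hb}),
\[
|\tilde n_b(y)|+|\tilde n_b'(y)|+|\partial_b\tilde n_b(y)|
\lesssim e^{-\bar v_bT^2/2}/(1+y^2).
\]
The uncertain IVs give $\phi_X(x)/\{1+(y-\beta_i\varrho x)^2\}\lesssim P_0(x,y)$ for
$i=0,1$. In case (b), bounding the two terms of $D_1$ separately yields
\[
p\int D_1^2/P_0\lesssim p\varpi^2p^{-1/\lambda+C\delta}\le p^{-2\eps+C\delta}.
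\]
In case (a), we integrate the derivative in $b$ and use
$1+(y-\beta_0\varrho x)^2\le2(1+\delta^2x^2)\{1+(y-b\varrho x)^2\}$. With (\ref{small}),
this yields
\[
p\int D_1^2/P_0\lesssim p^{1-1/\lambda}\varpi^2\delta^2
\int(1+x^2)(1+\delta^2x^2)\phi_X(x)\,dx\lesssim\Lambda^{-2}.
\]
Treating $|D_2|\le|D_1|$ and $|D_2|>|D_1|$ separately, we have
$(P_1-P_0)^2/(P_0+P_1)\le4D_1^2/P_0+2|D_2|$. So the squared Hellinger distance is
$o(1/p)$ in both cases, and the total variation distance between the $p$-fold products
tends to zero. The bound for estimators follows by the two-point argument.

An interval as in the theorem must then contain both $\beta_0$ and $\beta_1$ with
probability at least $1-2\alpha-o(1)$ under prior 0. Under that prior, we can move the
$N(0,L)$ component of $W$ from $\mu_j$ into the variance, so that $v_j=\lambda v+L$. The
law of the data is unchanged, and the parameter now lies in $\mathcal P_{\lambda'}$ with
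probability $1-o(1)$. This proves the last assertion. \qed

\subsection{Proof of Theorem \ref{thm4}}

Let $\beta=C_\beta$ and draw $\gam_j\sim N(0,\Gamma_0^2)$ independently, where now
$\Gamma_0$ is a large constant. Under $\P_0$, all IVs are balanced. Under $\P_1$, each IV
is independently made uncertain with probability $p^{-1/2}$, with $v_j=\lambda v$ and
$\mu_j=c_1\gam_j$ for a small constant $c_1>0$. Under both laws,
$s\asymp p$ and $\Delta\asymp\sqrt p$, and Conditions \ref{c1}--\ref{c3} hold, with
probability tending to one.

The data of a balanced IV and of an uncertain IV are centered bivariate normal, with
covariances $\Omega_0$ and $\Omega_1$. The chi-squared divergence $\chi_0^2$ of the second
law from the first is finite if $2\Omega_0-\Omega_1$ is positive definite. For $c_1=0$,
this means $(\lambda-1)v<\bar v_{\beta_0}$, in the notation of the last proof. That
inequality holds for large $\Gamma_0$, because $\lambda<2$ and
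$\bar v_{\beta_0}\to v$. By continuity, $\chi_0^2<\infty$ for small $c_1>0$. The
likelihood ratio of the data has second moment $(1+\chi_0^2/p)^p\le e^{\chi_0^2}$ under
$\P_0$, so $\P_1$ is contiguous to $\P_0$.

A procedure with the second property therefore equals dIVW on all IVs, with its
standard error, with probability tending to one under $\P_1$. Under $\P_1$, the variables
$\Xi_j(\beta)$ are i.i.d.\ with mean $p^{-1/2}c_1\Gamma_0^2/\sig_Y^2$, a variance that
converges to a positive limit, and bounded fourth moments. The variables $-\Xi_j'$ have
mean $\Gamma_0^2/\sig_Y^2$ and bounded variance. So the studentized dIVW statistic
converges to $N(c_2,1)$ for some $c_2>0$. The first property, being uniform, forces the
limit $N(0,1)$ under $\P_1$. This is a contradiction. \qed

\end{document}
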